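\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\Lavg}{L_{\mathrm{avg}}}

\begin{document}

\title{Gromov Hyperbolicity and the Coding Gain\\ in Geo-Distributed Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much coding can reduce the average latency of a geo-distributed storage system with $k$ equally popular files and room for one file per node. Our answer is in terms of the Gromov hyperbolicity $\delta$, which measures how far the delays are from a tree metric. For every network and every $k$, we construct in quadratic time an uncoded assignment whose average latency is within $4\delta$ of that of every code, regardless of the number of nodes. Conversely, for every backbone metric and every $k\ge5$, the largest coding gain over all ways of attaching servers to the backbone by access links is at least $\delta/18$. This worst-case gain is therefore $\Theta(\delta)$, and it vanishes exactly on tree metrics. On geodesic backbones, for $k=3$ or $k\ge6$, it remains $\Theta(\delta)$ without access links, with a much smaller lower constant. Finally, for every $k\ge3$, we determine all connected graphs on more than $k$ nodes that attain the nearest-neighbor latency bound under every choice of edge weights.
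\end{abstract}

\section{Introduction}

When data centers are far apart, the time needed to read a file is dominated by round trips between them. A designer with limited storage can either replicate files or store coded combinations of them~\cite{uluyol,akc24}. Replication is simpler to operate, while coding is sometimes faster. One would like to tell from the network how much is at stake in this choice.

We study this question in the model of Acharya, Kumar, and Cadambe~\cite{akc24}. There are $k$ files and $n$ nodes, each node holds one possibly coded file, and latency is averaged over all nodes and files. Ideally, each node finds $k$ different uncoded files on its $k$ nearest nodes. Such an assignment is called \emph{greedy}, and no code improves on it. Pathegama and Cadambe~\cite{pc} proved that every weighted tree has a greedy assignment, whereas minimizing latency in general is NP-hard for $k\ge3$. They asked for richer and more realistic networks with greedy assignments, and for an understanding of the regimes in which coding has a real advantage. Their opening example suggests where to look.

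\begin{example}\label{ex:square}
Take the cycle $A,B,C,D$ with unit edges and $k=3$. Storing $W_1$, $W_2$, $W_3$, $W_1+W_2+W_3$ gives average latency $9/12$, and the best uncoded assignment gives $10/12$~\cite{akc24,pc}. Now split the nodes into two pairs and add the distances within the pairs. The three splittings give $4$, $2$, and $2$. For four points of a tree, the two largest sums are always equal.
\end{example}

Half the difference between the two largest sums, maximized over all quadruples, is the \emph{Gromov hyperbolicity} $\delta$ of the network~\cite{gromov}. Measurements indicate that Internet delays and topologies are approximately tree-like in this and closely related senses~\cite{abraham,narayan}. We show that $\delta$ determines the worst-case value of coding up to absolute constants.

In Section~\ref{sec:upper} we give an uncoded assignment in which every node obtains its $j$-th file at most $4\delta$ after hearing from its $j$-th nearest node, for all $j\le k$. Hence no code, linear or not, gains more than $4\delta$. The tree theorem of~\cite{pc} is a special case of $\delta=0$.

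In Section~\ref{sec:lower} we prove a converse for every metric space $M$, viewed as a backbone to which servers are attached by access links. If $\Gamma_k(M)$ is the largest saving in average latency from coding over all such deployments, then
\[
    \frac{\delta(M)}{18}\;\le\;\Gamma_k(M)\;\le\;4\,\delta(M)
    \qquad (k\ge5).
\]
When $M$ is geodesic and $k=3$ or $k\ge6$, the gain is $\Theta(\delta(M))$ even if servers must sit directly on $M$. This uses a geometric lemma: every geodesic space with $0<\delta<\infty$ contains a loop of length $\Omega(\delta)$ that is nearly straight at every point, on a scale proportional to its length.

In Section~\ref{sec:topo} we show that the error term cannot be avoided by restricting the topology. For $3\le k<n$, the only graphs that have a greedy assignment under all edge weights are those with no cycle longer than a triangle, and cycles whose length is a multiple of $k$. Apart from triangles, these are the two weighted families found in~\cite{pc}.

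\subsection{Related Work}

The closest works are~\cite{akc24}, which relates greedy assignments to graph coloring, and~\cite{pc}. Codes that are optimal in worst-case latency and nonuniform demands are treated in~\cite{akc25a} and~\cite{akc25b}. To our knowledge, the coding gain has not previously been characterized by a geometric invariant.

For uncoded placement in general metrics, constant-factor approximations are known~\cite{ko,khuller,baev,etesami}. These guarantees do not improve as the metric approaches a tree. The rule by which a node picks the file farthest from it is due to Ko and Rubenstein~\cite{ko}, who use it to obtain a factor of $3$. We apply their rule once per node, in a particular order.

Additive $O(\delta)$ guarantees for covering by balls and for $p$-centers appear in~\cite{chepoi,edwards}. Those problems ask for a single set of centers, whereas we need $k$ disjoint sets that serve every node at every rank. Approximating the whole metric by a tree would introduce an error of order $\delta\log n$~\cite{gromov}.

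Non-hyperbolic graphs are known to contain long cycles of distortion at most $18$~\cite{hume}. Our coding argument needs local distortion close to $1$. To obtain it we use a standard truncation of triangles (see~\cite[Ch.~III.H]{bh}), followed by an isoperimetric argument. Our area functional comes from the theory of metric currents, which Wenger~\cite{wenger} applied to hyperbolicity.

\section{System Model and Latency Metrics}\label{sec:model}

We follow the notation of~\cite{pc}. A network is a connected graph on a set $V$ of $n>k$ nodes with positive edge weights, and $\tau$ is its shortest-path metric. In an \emph{assignment} $X$, node $i$ holds a linear combination $X_i$ of the files $W_1,\dots,W_k$ over a finite field. The assignment is \emph{uncoded} if each $X_i$ is one of the files, up to a nonzero scalar. The latency $\ell^{(i)}_j$ is the least $\rho$ such that the nodes within distance $\rho$ of $i$ determine $W_j$, and
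\[
    \Lavg(X)=\frac1{nk}\sum_{i\in V}\sum_{j=1}^k \ell^{(i)}_j .
\]
The \emph{coding gain} of the network is the minimum of $\Lavg$ over uncoded assignments minus its minimum over all assignments.

\paragraph{The nearest-neighbor bound}
Let $0=\lambda^{(i)}_1\le\lambda^{(i)}_2\le\cdots$ be the sorted distances from $i$, and let $\ell^{(i)}_{[1]}\le\dots\le\ell^{(i)}_{[k]}$ be its sorted latencies. Fewer than $j$ nodes cannot determine $j$ files, so~\cite{akc24}
\begin{equation}\label{eq:lb}
    \ell^{(i)}_{[j]}\ge\lambda^{(i)}_j .
\end{equation}
This counting bound also holds for nonlinear codes and for codes that split files into pieces. Our upper bounds on the gain use only~\eqref{eq:lb}, and our lower bounds use only sums of whole files over any field. The results therefore hold for these wider classes of codes as well.

An assignment is \emph{greedy} if~\eqref{eq:lb} is an equality for all $i$ and $j\le k$. A \emph{$k$-site} of $i$ is a set of $k$ nodes nearest to $i$, counting $i$. Greediness is equivalent to each node having a $k$-site that holds $k$ distinct uncoded files~\cite[Prop.~II.1]{pc}. We call
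\[
    E_i=\sum_{j=1}^k\bigl(\ell^{(i)}_{[j]}-\lambda^{(i)}_j\bigr)
\]
the \emph{excess} at $i$. All its terms are nonnegative. In particular, if $\mu$ files have latency at least $\lambda^{(i)}_k+g$ at $i$, then
\begin{equation}\label{eq:miss}
    E_i\ge \mu g .
\end{equation}

\paragraph{Hyperbolicity}
Four points $w,x,y,z$ of a metric space $(M,d)$ define the sums $d(w,x)+d(y,z)$, $d(w,y)+d(x,z)$, and $d(w,z)+d(x,y)$. Their \emph{defect} is half the difference between the two largest sums. It is zero if two of the points coincide.

\begin{definition}
The \emph{hyperbolicity} $\delta=\delta(M)\in[0,\infty]$ is the supremum of the defects of all quadruples. For $r\in M$, we write $\delta_r\le\delta$ for the supremum over quadruples containing $r$.
\end{definition}

Thus each of the three sums exceeds the larger of the other two by at most $2\delta$. We have $\delta=0$ exactly when $M$ is a \emph{tree metric}, meaning that its finite subsets embed isometrically in weighted trees~\cite{buneman}. A scale-free variant was proposed for Internet delays in~\cite{abraham}. The \emph{$\varepsilon$-four-point condition} requires each defect to be at most $\varepsilon$ times every distance that occurs in a smallest of the three sums.

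\paragraph{Backbones and deployments}
A \emph{deployment} on a metric space $(M,d)$ consists of $n>k$ servers, each with an attachment point $p_i\in M$ and an access delay $a_i\ge0$. Distinct servers are at distance
\[
    \tau(i,j)=a_i+d(p_i,p_j)+a_j ,
\]
which must be positive. The complete graph with these weights is a network in the above sense.

\begin{definition}
$\Gamma_k(M)$ is the supremum of the coding gain over all deployments on $M$. Similarly, $\Gamma^0_k(M)\le\Gamma_k(M)$ is the supremum over deployments with all $a_i=0$.
\end{definition}

The access delays of four distinct servers add the same amount to all three sums. Hence every deployment on $M$ has hyperbolicity at most $\delta(M)$.

\section{Nearly Greedy Assignments}\label{sec:upper}

We first show that replication misses~\eqref{eq:lb} by an amount that depends on neither $n$ nor $k$.

\begin{theorem}\label{thm:upper}
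For every network, every $k$, and every node $r$, one can compute from the distance matrix, in $O(n^2)$ time, an uncoded assignment such that
\[
    \ell^{(i)}_{[j]}\le\lambda^{(i)}_j+4\delta_r
    \qquad\text{for all } i\in V,\ j\le k .
\]
If the network satisfies the $\varepsilon$-four-point condition, the same assignment also has $\ell^{(i)}_{[j]}\le(1+4\varepsilon)\lambda^{(i)}_j$.
\end{theorem}

The algorithm visits the nodes in order of nondecreasing distance from $r$.
\begin{itemize}
    \item The first $k$ nodes receive distinct files.
    \item Each later node $v$ finds the nearest copy of every file among the earlier nodes, and takes a file for which this copy is farthest from $v$.
\end{itemize}
Ties are broken arbitrarily, and neither $\delta_r$ nor $\varepsilon$ is needed as input. The analysis rests on the fact that a ball containing a repeated file almost contains every file.

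\begin{lemma}\label{lem:repeat}
Suppose two distinct nodes within distance $\rho$ of a node $w$ receive the same file. Then every file is stored within distance $\rho+4\delta_r$ of $w$. Under the $\varepsilon$-four-point condition, every file is also stored within distance $(1+4\varepsilon)\rho$.
\end{lemma}

\begin{proof}
Call the two nodes $u$ and $v$, with $u$ visited first. Then $v$ is not among the first $k$ nodes. Fix any file. By the choice made at $v$, this file is stored at an earlier node $z$ with $\tau(v,z)\le\tau(u,v)$. The visiting order gives $\tau(r,u)\le\tau(r,v)$ and $\tau(r,z)\le\tau(r,v)$.

The quadruple $w,r,u,v$ yields
\begin{align}
    &\tau(w,r)+\tau(u,v)\notag\\
    &\le\max\{\tau(w,u)+\tau(r,v),\,\tau(w,v)+\tau(r,u)\}+2\delta_r\notag\\
    &\le\rho+\tau(r,v)+2\delta_r .\label{eq:A}
\end{align}
The quadruple $w,z,r,v$ yields
\begin{align}
    &\tau(w,z)+\tau(r,v)\label{eq:B}\\
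    &\le\max\{\tau(w,v)+\tau(r,z),\,\tau(w,r)+\tau(v,z)\}+2\delta_r .\notag
\end{align}
The first sum in this maximum is at most $\rho+\tau(r,v)$. The second is at most $\rho+\tau(r,v)+2\delta_r$ by~\eqref{eq:A}. Subtracting $\tau(r,v)$ gives $\tau(w,z)\le\rho+4\delta_r$.

Under the $\varepsilon$-four-point condition, we may replace $\delta_r$ in either step by $\varepsilon$ times a distance from the smaller of the two sums in the maximum. In~\eqref{eq:A} both sums contain a distance at most $\rho$, so the error is at most $2\varepsilon\rho$. If the first sum in~\eqref{eq:B} is the smaller one, the error there is also at most $2\varepsilon\rho$. Otherwise~\eqref{eq:A} is not needed, and the only error is at most $2\varepsilon\tau(v,z)\le2\varepsilon\tau(u,v)\le4\varepsilon\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider $j$ nodes nearest to $i$. If they hold distinct files, then $\ell^{(i)}_{[j]}\le\lambda^{(i)}_j$. Otherwise apply Lemma~\ref{lem:repeat} with $w=i$ and $\rho=\lambda^{(i)}_j$. Each node scans the earlier nodes once, which takes $O(n^2)$ time in total.
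\end{proof}

Comparing with~\eqref{eq:lb} gives the following.

\begin{corollary}\label{cor:upper}
The coding gain of every network is at most $4\min_r\delta_r$. Consequently, $\Gamma_k(M)\le4\delta(M)$ for every $M$ and $k$.
\end{corollary}

\begin{remark}
The guarantee holds node by node, so it also covers unequal request rates at the nodes and each node's worst-case latency. Moreover, the bound at $i$ uses only quadruples containing both $r$ and $i$. Large defects elsewhere do not affect it.
\end{remark}

The constant in the node-by-node bound is optimal. It cannot be improved efficiently even on networks that have a greedy assignment, unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop:tight}
Fix $k\ge3$. There are networks with $\delta_r=1/2$ in which every uncoded assignment has $\ell^{(i)}_{[k]}\ge\lambda^{(i)}_k+4\delta_r$ at some node $i$. It is NP-hard to distinguish them from networks with $\delta_r=1/2$ that admit a greedy assignment.
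\end{proposition}

\begin{proof}
Let $H$ be a connected graph with at least three vertices. Create a hub for each vertex, $k-3$ extra hubs, a client for each edge, and a root $r$. A client is \emph{incident} to its two endpoints and to the extra hubs. Two hubs are at distance $2$, and so are a client and an incident hub. The root is at distance $3$ from each hub. All other distances are $4$. Since all values lie in $[2,4]$, this is a metric.

For distinct non-root nodes put $b(x,y)=\tau(x,y)-\tau(r,x)-\tau(r,y)+6$. This equals $2$ for nodes of the same type, $1$ for an incident pair, and $3$ otherwise. The sums of $r,x,y,z$ are $b(x,y),b(x,z),b(y,z)$ up to a common shift. Two of $x,y,z$ have the same type, so one of these values is $2$ and the defect is at most $1/2$. A client and its endpoints attain it, so $\delta_r=1/2$.

If $H$ is $3$-colorable, color it using all of $W_1,W_2,W_3$ and put the other files on the extra hubs. Give each client the file missing from its incident hubs, and give the root any file. This assignment is greedy. If $H$ is not $3$-colorable, then in any uncoded assignment some client has two incident hubs with the same file. That client has $\lambda_k=2$ and needs time $4$ for some file. The result follows from the NP-hardness of $3$-coloring.
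\end{proof}

\section{Backbones on Which Coding Helps}\label{sec:lower}

We now show that Corollary~\ref{cor:upper} has the right order on each individual backbone.

\subsection{Arbitrary backbones}

\begin{theorem}\label{thm:main}
For every metric space $M$ and every $k\ge5$,
\[
    \delta(M)/18\le\Gamma_k(M)\le4\delta(M).
\]
In particular, $\Gamma_k(M)=0$ if and only if $M$ is a tree metric, and $\Gamma_k(M)$ is finite if and only if $\delta(M)$ is.
\end{theorem}

\begin{proof}
Only the lower bound remains. Take points $p_0,p_1,p_2,p_3$ with defect $\Delta>0$, and write $d_{xy}=d(p_x,p_y)$. Label them so that
\begin{equation}\label{eq:quad}
    d_{03}+d_{12}=\max\{d_{01}+d_{23},\,d_{02}+d_{13}\}+2\Delta .
\end{equation}
Write $k=2s+1+e$ with $e\in\{0,1\}$, so that $s\ge2$.

\emph{Deployment.} For $y=0,1,2$, attach a group $H_y$ of $s$ hubs at $p_y$ with access delay $a_y$, where $a_0=B$ and
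\begin{align*}
    a_1&=B+d_{02}-d_{12}+\Delta,\\
    a_2&=B+d_{01}-d_{12}+\Delta .
\end{align*}
If $e=1$, attach one extra hub at $p_0$ with delay $0$. At each of $p_1,p_2,p_3$, attach $N$ clients with delay $T$. Choose $B$ so large that all $a_y$ are positive and the extra hub is the nearest hub to every client. Then choose $T$ so large that each client is closer to all hubs than to any other client, by at least $\Delta$. Neither choice depends on $N$.

A client at $p_x$ is at distance $T+t_{xy}$ from $H_y$, where $t_{xy}=d_{xy}+a_y$. We claim that
\begin{align*}
    t_{11}&\le t_{10}=t_{12}-\Delta, & t_{31}&\le t_{30}-\Delta,\\
    t_{22}&\le t_{20}=t_{21}-\Delta, & t_{32}&\le t_{30}-\Delta .
\end{align*}
The equalities follow from the definitions, and the right column follows from~\eqref{eq:quad}. Combining~\eqref{eq:quad} with $d_{03}\le d_{01}+d_{13}$ gives $d_{02}+2\Delta\le d_{01}+d_{12}$, which implies $t_{11}\le t_{10}$. The bound $t_{22}\le t_{20}$ is symmetric.

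The $k$-site of a client therefore consists of itself, the extra hub if present, and two groups. These groups are $H_1$ followed by $H_0$ at $p_1$, $H_2$ followed by $H_0$ at $p_2$, and $H_1,H_2$ at $p_3$. Every other node is at distance at least $\lambda_k+\Delta$.

\emph{A coded assignment.} For $1\le l\le s$, the $l$-th hubs of $H_1$, $H_2$, and $H_0$ store $W_l$, $W_{s+l}$, and $W_l+W_{s+l}$, respectively. Clients store $W_{2s+1}$, and the extra hub stores $W_k$. A client with $H_0$ in its $k$-site already knows one summand of each sum when the sum arrives. Hence every client has excess zero. The total excess of the hubs is bounded independently of $N$.

\emph{Uncoded assignments.} Order the $3s+e$ hubs. At least $3s+e-k=s-1$ of them repeat the file of an earlier hub. Any two hubs lie together in the $k$-site of one of the three client types. So each such repetition occurs within one of these three sites. Taking one client of each type, the numbers of files missing from their $k$-sites thus add up to at least $s-1$. By~\eqref{eq:miss}, the total excess is at least $N(s-1)\Delta$.

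There are $3N+3s+e$ nodes. Letting $N\to\infty$ gives
\[
    \Gamma_k(M)\ge\frac{s-1}{3k}\,\Delta\ge\frac{s-1}{6(s+1)}\,\Delta\ge\frac{\Delta}{18}.
\]
It remains to take the supremum over quadruples.
\end{proof}

\subsection{Geodesic backbones without access links}

The preceding deployment uses long access links and many clients per hub. We next show that the converse does not depend on these features. A space is \emph{geodesic} if any two points $x,y$ are joined by a path $[x,y]$ of length $d(x,y)$. Examples are the plane, the sphere, and a weighted graph in which servers may be placed anywhere along the links.

\begin{theorem}\label{thm:geodesic}
There is an absolute constant $c>0$ such that, for every geodesic space $M$ with more than one point and for $k=3$ or $k\ge6$,
\[
    c\,\delta(M)\le\Gamma^0_k(M)\le4\delta(M).
\]
\end{theorem}

The constant $c$ that we obtain is very small, and we have not optimized it. The difficulty is that a node storing a sum loses its zero-latency file, and we can no longer spread this loss over arbitrarily many clients. For instance, the code of Example~\ref{ex:square} is worse than replication on a Euclidean square. We need a loop with no sharp corner at which a repeated file would be cheap.

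The \emph{width} of a geodesic triangle is the largest distance from a point on one side to the union of the other two. We begin with a standard fact~\cite{bh}, proved here to fix the constant.

\begin{lemma}\label{lem:width}
If all geodesic triangles of a geodesic space $M$ have width at most $R$, then $\delta(M)\le3R$.
\end{lemma}

\begin{proof}
Fix $w$ and put $(x|y)=\frac12(d(w,x)+d(w,y)-d(x,y))$. The triangle inequality gives $(x|y)\le d(w,[x,y])$. By connectedness, some $q\in[x,y]$ is within $R$ of both $[w,x]$ and $[w,y]$. Then $d(w,q)+d(q,x)\le d(w,x)+2R$, and likewise for $y$. Adding these gives $d(w,[x,y])\le(x|y)+2R$. Since $[x,y]$ lies within $R$ of $[x,z]\cup[z,y]$, we obtain $(x|y)\ge\min\{(x|z),(z|y)\}-3R$. Expanded, this says that $d(x,y)+d(w,z)$ exceeds the larger of the other two sums by at most $6R$.
\end{proof}

The next lemma extracts a short detour from a wide triangle.

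\begin{lemma}\label{lem:detour}
Suppose a geodesic triangle $xyz$ has width $R>0$, attained at $p\in[x,y]$. Let $U$ be the open ball of radius $R$ about $p$. There are $a\in[x,p]$ and $b\in[p,y]$, each at distance between $R$ and $2R$ from $p$, joined by a path of length at most $20R$ that avoids $U$.
\end{lemma}

\begin{proof}
The sides $[x,z]$ and $[y,z]$ avoid $U$. A point of the triangle at distance at least $2R$ from $p$ is joined to another side by a geodesic of length at most $R$, and this geodesic avoids $U$. Call it a \emph{bridge}.

Let $a\in[x,p]$ be at distance $2R$ from $p$, with a bridge to $a'$. If $d(x,p)<2R$, set $a=a'=x$ instead. Define $b,b'$ in the same way toward $y$. Then $d(a',b')\le6R$. If $[x,z]$ or $[y,z]$ contains both $a'$ and $b'$, the path $a,a',b',b$ has length at most $8R$, and we are done.

Otherwise we claim that $a'\in[x,z]$ and $b'\in[y,z]$. In the opposite arrangement $a'\ne x$ and $b'\ne y$, so $d(a,b)=4R$ and $d(x,b')\ge d(x,a')+2R$. As $b'$ lies on $[x,z]$, this gives $d(b',z)\le d(a',z)-2R$. By symmetry, $d(a',z)\le d(b',z)-2R$, a contradiction.

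Walk from $a'$ toward $z$ for distance $5R$. If we reach $z$, the path $a,a',z,b',b$ has length at most $R+5R+11R+R$. If not, we stop at a point $e$ with
\[
    d(x,e)=d(x,a')+5R\ge d(x,p)+2R .
\]
Thus $d(e,p)\ge2R$, and $e$ has a bridge to some point $e'$. If $e'\in[y,z]$, the path $a,a',e,e',b',b$ has length at most $R+5R+R+12R+R=20R$. If $e'\in[x,y]$, then $d(x,e')\ge d(x,p)+R$, so the part of $[x,y]$ between $e'$ and $b$ avoids $U$. In this case the path $a,a',e,e',b$ has length at most $7R+11R$. In each case the longest piece is a geodesic, bounded by the triangle inequality.
\end{proof}

We now round off the corners.

\begin{lemma}\label{lem:loop}
Suppose a geodesic space $M$ contains a geodesic triangle of width $R>0$. Let $0<\eta<1$, and let $m\ge256/\eta^2$ be an integer. Then there are $h\ge R/(3456\,m)$ and points $x_i\in M$, $i\in\mathbb Z_m$, such that
\begin{align*}
    (1-\eta)h\le d(x_i,x_{i+1})&\le h,\\
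    d(x_i,x_j)&\ge(2-\eta)h\quad\text{if } j\ne i,\,i\pm1 .
\end{align*}
\end{lemma}

\begin{proof}
With the notation of Lemma~\ref{lem:detour}, define the $1$-Lipschitz functions
\[
    f(q)=d(x,q),\qquad g(q)=\max\{R-d(p,q),0\}.
\]
A \emph{loop of length $L>0$} is a $1$-Lipschitz map $\gamma:[0,L]\to M$ with $\gamma(0)=\gamma(L)$. Its \emph{area} is
\[
    A(\gamma)=\int_0^L g(\gamma(t))\,(f\circ\gamma)'(t)\,dt .
\]
Clearly $A(\gamma)\le RL$. Since $(f\circ\gamma)'$ has integral zero, we may subtract $g(\gamma(0))$ from $g$, which shows that
\begin{equation}\label{eq:iso}
    A(\gamma)\le\int_0^L\min\{t,L-t\}\,dt=L^2/4 .
\end{equation}
Hence $\kappa=\sup_\gamma A(\gamma)/L^{3/2}$ is finite.

Consider the loop that follows $[x,y]$ from $a$ to $b$ and returns along the detour. Its length is at most $24R$. On the detour $g$ vanishes, and on $[x,y]$ the function $f$ grows at unit speed. The area is therefore $\int_{-R}^R(R-|t|)\,dt=R^2$, and so $\kappa^2\ge R/24^3$.

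Choose a loop $\gamma$, of length $L$, with
\[
    A(\gamma)>\Bigl(1-\frac{\eta}{2m}\Bigr)\kappa L^{3/2}.
\]
By~\eqref{eq:iso}, $L\ge4\kappa^2\ge R/3456$. Put $h=L/m$ and $x_i=\gamma(ih)$. Then $d(x_i,x_{i+1})\le h$.

Take two parameters at cyclic distance $\sigma L$, with $0<\sigma\le1/2$, and let $\theta L$ be the distance between their images. A geodesic between the images splits $\gamma$ into loops of lengths $(\sigma+\theta)L$ and $(1-\sigma+\theta)L$. They traverse the geodesic in opposite directions, so their areas add up to $A(\gamma)$. The definition of $\kappa$ now gives
\begin{equation}\label{eq:F}
    (\sigma+\theta)^{3/2}+(1-\sigma+\theta)^{3/2}>1-\frac{\eta}{2m}.
\end{equation}
The left side increases with $\theta$ and is nonincreasing in $\sigma$ on $(0,1/2]$. Suppose that $\sigma\ge\nu/m$ and $\theta\le(\nu-\eta)/m$, where $\nu\in\{1,2\}$. Then the left side is at most
\[
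    \Bigl(\frac4m\Bigr)^{3/2}+1-\frac{\eta}{m}\le1-\frac{\eta}{2m},
\]
because $\sqrt m\ge16/\eta$. This contradicts~\eqref{eq:F}. The cases $\nu=1$ and $\nu=2$ give the two required lower bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geodesic}]
Fix $\eta=1/384$ and an integer $m=3q+1\ge256/\eta^2$. Take a triangle of width $R>0$, and let $h$ and $x_i$ be given by Lemma~\ref{lem:loop}.

\emph{Deployment.} Write $k=k_1+k_2+k_3$ with $k_1\le k_2\le k_3\le k_1+1$. At $x_1,\dots,x_{3q}$ place $k_1,k_2,k_3,k_1,k_2,k_3,\dots$ servers, and at $x_0$ place $k_3$ servers. Thus $n=qk+k_3$. We may calculate as if servers at the same point were at distance zero. Indeed, moving them to distinct nearby points changes every latency of every assignment by an arbitrarily small amount.

Let \emph{window $i$} be the set of servers at $x_{i-1},x_i,x_{i+1}$. It has at least $k$ members. A server at $x_i$ therefore has $\lambda_k\le h$, and it is at distance at least $(2-\eta)h$ from all servers outside window $i$.

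\emph{Uncoded assignments.} A file with $u$ copies is absent from at least $\max\{3q+1-3u,0\}\ge q+1-u$ windows. Summing over files gives at least $k(q+1)-n=k_1+k_2$ absences. Each point carries at least $k_1$ servers. By~\eqref{eq:miss}, the total excess is at least
\begin{equation}\label{eq:unc}
    (1-\eta)\,k_1(k_1+k_2)\,h .
\end{equation}

\emph{A coded assignment.} Split the files into groups of sizes $k_1,k_2,k_3$, and store these groups periodically at $x_1,\dots,x_{3q}$. The $l$-th server at $x_0$ stores the sum of the $l$-th files of those groups that have an $l$-th file.

A window avoiding $x_0$ holds each file exactly once, so the servers at its center have excess zero. A window containing $x_0$ holds two different groups, and the sums reveal the third. Hence the servers at $x_{-1},x_0,x_1$, of which there are at most $2k$, obtain all files by time $h$. For these servers, each index $j$ with $\lambda_j>0$ contributes at most $\eta h$ to the excess. Indices with $\lambda_j=0$ contribute nothing at $x_{\pm1}$. At $x_0$ there are $k_3$ such indices, and $k_3-k_2$ files are stored there uncoded, so these indices contribute at most $k_2h$ per server. The total excess is at most
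\begin{equation}\label{eq:cod}
    (k_2k_3+2\eta k^2)\,h .
\end{equation}

\emph{Comparison.} For $k=3t$, $3t+1$, and $3t+2$, the quantity $k_1(k_1+k_2)-k_2k_3$ equals $t^2$, $t^2-t$, and $t^2-t-1$, respectively. This is at least $k^2/64$ when $k=3$ or $t\ge2$. So~\eqref{eq:unc} exceeds~\eqref{eq:cod} by at least $(1/64-3\eta)k^2h=k^2h/128$. Dividing by $nk\le mk^2$ gives
\[
    \Gamma^0_k(M)\ge\frac{h}{128\,m}\ge\frac{R}{128\cdot3456\,m^2}.
\]
Here $m$ is an absolute constant. By Lemma~\ref{lem:width}, the supremum of $R$ over all triangles is at least $\delta(M)/3$, which proves the lower bound. The upper bound is Corollary~\ref{cor:upper}.
\end{proof}

\section{Topologies that Always Admit Greedy Assignments}\label{sec:topo}

We return to graphs with one server at each vertex, and ask when the topology alone guarantees equality in~\eqref{eq:lb}.

\begin{theorem}\label{thm:topo}
Let $G$ be a connected simple graph on $n$ nodes, and let $3\le k<n$. Then $G$ admits a greedy $k$-file assignment under every choice of positive edge weights if and only if
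\begin{itemize}
    \item[(a)] $G$ has no cycle of length at least $4$, or
    \item[(b)] $G$ is a cycle and $k$ divides $n$.
\end{itemize}
\end{theorem}

\begin{proof}
Under (a), every block of $G$ is an edge or a triangle. Replacing each triangle by a three-legged star with the same distances shows that $\delta=0$, so Theorem~\ref{thm:upper} applies. Under (b), the periodic assignment is greedy~\cite[Prop.~IV.3]{pc}.

Suppose neither condition holds. It suffices to find a connected weighted subgraph $H$ with more than $k$ nodes and no greedy assignment. Indeed, giving all other edges very large weights preserves the $k$-sites of the nodes of $H$. Let $C=x_0x_1\cdots x_{m-1}$ be a shortest cycle among those of length at least $4$, with indices taken modulo $m$.

\emph{Case 1: $m\le k$.} Extend $C$ by tree edges to a subgraph $H$ with $k+1$ nodes. Give four edges of $C$ weight $1$, and give the other edges total weight less than $1$. The four heavy edges separate groups $Q_0,\dots,Q_3$, in cyclic order. A $k$-site of a node in $Q_i$ omits exactly one node, which lies in the opposite group. In an uncoded assignment two nodes hold the same file, and some group contains neither of them. Every $k$-site of a node opposite to that group contains both.

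\emph{Case 2: $m>k$ and $k\nmid m$.} Take $H=C$, and give $x_jx_{j+1}$ weight $1-j\eta$ for $0\le j<m$, with $\eta>0$ sufficiently small. Call $k$ consecutive nodes an \emph{arc}. If $k$ is odd, each arc is the unique $k$-site of its center.

If $k=2s$, a $k$-site of $x_i$ consists of $x_{i-s+1},\dots,x_{i+s-1}$ and the nearer of $x_{i\pm s}$. Let $|i|$ be the cyclic distance from $i$ to $0$. Pairing edges that are $s$ steps apart gives
\begin{multline}\label{eq:side}
    \tau(x_i,x_{i+s})-\tau(x_i,x_{i-s})\\
    =\eta\bigl(m\max\{s-|i|,0\}-s^2\bigr).
\end{multline}
However ties are resolved, the nodes $x_i$ that choose $x_{i-s}$ are consecutive. The arc $x_{i-s+1},\dots,x_{i+s}$ goes unchosen only if $x_i$ chooses backward and $x_{i+1}$ chooses forward. This happens for at most one $i$.

For either parity, a greedy assignment thus places distinct files on all arcs but at most one. Relabel so that the arcs starting at $x_0,\dots,x_{m-2}$ have this property. Along the sequence $x_0,\dots,x_{m+k-3}$, two positions then hold the same file exactly when they are congruent modulo $k$. Since $k\ge3$, the sequence includes $x_m=x_0$. Hence $k\mid m$, a contradiction.

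\emph{Case 3: $m>k$ and $k\mid m$.} Here $m\ge2k\ge6$, so a chord of $C$ would create a shorter cycle of length at least $4$. Since $G\ne C$, some node $p$ outside $C$ is adjacent to it, say at $x_0$. Let $H$ be $C$ together with the edge $x_0p$, and put $s=\lfloor k/2\rfloor$. We choose weights with two properties:
\begin{itemize}
    \item[(i)] every arc within $x_1,\dots,x_{m-1}$ is the unique $k$-site of some node;
    \item[(ii)] any $k$-sites of $x_1$ and $x_{-1}$ both contain $x_0$ and $p$, and together they contain $x_{-s},\dots,x_s$.
\end{itemize}
For $k=3$, give $x_0x_{\pm1}$ weight $3/4$, give $x_0p$ weight $1/8$, and give the other edges weight $1$. For $k\ge4$, use the weights of Case~2 and give $x_0p$ weight $1/2$. Property (i) is then immediate for odd $k$, and follows from~\eqref{eq:side} with $s\le i\le m-s-1$ for even $k$. For (ii), the $2s$ nodes nearest to $x_{\pm1}$ are $p$ and the cycle nodes within $s-1$ steps of it.

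Consider a greedy assignment. By (i), the files on $x_1,\dots,x_{m-1}$ correspond bijectively to the residues of the indices modulo $k$. Since $k\mid m$, the nodes $x_{\pm1},\dots,x_{\pm s}$ hold $k-1$ distinct files. By (ii), both $x_0$ and $p$ must hold the one remaining file. They lie in a common $k$-site, which is a contradiction.
\end{proof}

\section{Discussion and Future Work}

For equally popular files, small hyperbolicity certifies that a simple replication rule is nearly optimal among all codes. Large hyperbolicity guarantees, for $k\ge5$, a deployment on which sums of two files outperform every replication scheme by a proportional amount. The converse concerns the worst deployment on a backbone, and a particular deployment may have no gain at all.

Several questions remain. There is never a gain for $k=2$~\cite{akc24}, but our converses omit $k=3,4$ on arbitrary backbones and $k=4,5$ on geodesic backbones without access links. The constant $4$ is optimal in the node-by-node bound in terms of $\delta_r$, but we do not know the best constants for average latency. Finally, when nodes prefer different files~\cite{akc25b}, the bound~\eqref{eq:lb} no longer identifies the optimum, and a different invariant may be needed.

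\end{document}
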